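# How Many Rounds of Pseudo-Labeling Does Robustness Require in the Gaussian Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uesato et al. showed that in a $d$-dimensional Gaussian model with noise $\sigma\le d^{1/4}/32$, one label and one round of pseudo-labeling let unlabeled examples replace labeled ones for $\ell_\infty$ robustness. We determine how far this extends. We study learners that run a fixed number $T$ of rounds. Each round applies an arbitrary classifier with boundedly many outputs to a fresh unlabeled batch, and keeps only the pseudo-labels and the sum of each pseudo-class.

Take one label, a uniformly random class mean of norm $\sqrt d$, a fixed radius $\varepsilon\le1/4$, and $d^{1/4}/32\le\sigma\le d^{1/2-\Omega(1)}$. We prove that the number of unlabeled examples these learners need is $\Theta(N+\sigma^4N^{1/T}/d)$, where $N=\varepsilon^2\sigma^2/(2\log(d/\sigma^2))$ is the supervised sample complexity. For binary pseudo-labels, the upper and lower bounds have the same leading constant whenever one term dominates. Thus, within this class, one round cannot improve the noise exponent $1/4$, and $T$ rounds raise it to exactly $T/(2T+2)$. A lower bound of the same order holds when the data are reused, provided each round reads them through boundedly many linear projections and weighted sums.

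## 1 Introduction

A classifier that is accurate on clean inputs can fail on slightly perturbed ones. Schmidt et al. [1] showed that preventing this can take polynomially more labeled data. Uesato et al. [2] proposed to pay the difference with unlabeled data. Their fixed-target method, UAT-FT, fits a base classifier to the labeled examples, applies it to the unlabeled ones, and treats its predictions as true labels. In the Gaussian model of [1], the last step adds up the examples, each signed by its pseudo-label. Their Theorem 1 shows that one label and $O(\varepsilon^2\sqrt d)$ unlabeled examples suffice when $\sigma\le d^{1/4}/32$.

This noise condition makes the base classifier accurate. Robust classification itself needs much less, since the two classes are robustly separable whenever $\sigma=o(\sqrt d)$. The experiments in [2] also find that UAT-FT helps even with very noisy pseudo-labels. One might therefore hope to remove the condition by using a nonlinear base classifier, a confidence filter, or a small ensemble.

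We show that in the Gaussian model these changes gain at most a constant factor for a learner that works from pseudo-class sums. Repeating the pseudo-labeling step gains a polynomial factor, which we compute.

**Contributions.** All results hold under the assumptions of Section 3.2. **(i)** Theorem 1 is a lower bound for $T$ rounds on fresh batches. It allows arbitrary base classifiers with boundedly many outputs, and an arbitrary final classifier. **(ii)** Theorem 2 gives the same order of bound for learners that reuse one pool through boundedly many linear projections. **(iii)** Theorem 3 shows that an iterated form of UAT-FT matches both bounds up to constants. For binary pseudo-labels it is asymptotically within a factor 2 of Theorem 1, and within $1+o(1)$ when one term of the bound dominates.

## 2 Related Work

**Semi-supervised learning for adversarial robustness.** Carmon et al. [3] analyze one round at higher noise, but assume order $\sigma^4/d$ labels, which again makes the base classifier accurate. Theorem 1 shows that one round needs this many labels to match the supervised rate. Zhai et al. [4] use a spectral estimator, which lies outside our class of learners. The lower bounds of [1, 5, 6, 7] apply to unrestricted learners, so they do not distinguish between numbers of rounds. Our attack adapts the idea of [1] of subtracting the posterior mean. Our final thresholding step is motivated by the fact that the optimal robust linear classifier thresholds the class mean [8].

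**Iterated self-training.** Oymak and Gulcu [9] track the averaging estimator over repeated rounds with fresh samples, and our upper bound is a calculation of the same kind. Frei et al. [10] and Takahashi [11] analyze other linear self-training procedures. These works study particular algorithms and standard accuracy.

**Lower bounds for adaptive algorithms.** Simchowitz, El Alaoui and Recht [12] use likelihood ratios to limit how fast matrix–vector queries can align with a planted vector. Our proof of Theorem 2 follows their idea. Related bounds are known for general first-order methods [13] and for rounds of linear measurements [14]. All of these models read the data linearly and measure estimation error. Theorem 1 instead allows nonlinear functions of a whole example, and bounds the robust error of every classifier. To our knowledge it is the first lower bound on rounds of pseudo-labeling in this generality. Its proof uses Fisher information bounds for quantized samples, as in [15], and Gaussian forms of the level-1 and level-2 inequalities [16].

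## 3 Pseudo-Labeling in Rounds

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma=\mathcal N(0,I_d)$, and $\Phi$ for the standard normal distribution function. In the Gaussian model [1], $y$ is uniform on $\{\pm1\}$ and $x=y\theta+\sigma z$, where $z\sim\gamma$ and $|\theta|=\sqrt d$. The learner has $n$ labeled and $m$ unlabeled examples, all independent given $\theta$.

**Evaluation of adversarial robustness.** The robust error of $f:\mathbb R^d\to\{\pm1\}$ is
$$\mathcal L_{adv}(f)=\mathbb P\big(\exists x':\ \|x'-x\|_\infty\le\varepsilon,\ f(x')\ne y\big).$$
For $f_w(x)=\operatorname{sign}\langle w,x\rangle$,
$$\mathcal L_{adv}(f_w)=\Phi\Big(-\frac{\langle w,\theta\rangle-\varepsilon\|w\|_1}{\sigma|w|}\Big).\tag{1}$$

### 3.1 Pseudo-labeling schemes

**Motivation.** A bound on rounds must restrict the learner, who could otherwise ignore the pseudo-labels and cluster the raw data. With true labels, the class sums are sufficient statistics for $\theta$. They are also all that Gaussian UAT-FT retains. We keep this feature and leave the choice of classifiers free. Schemes may be randomized and computationally unbounded.

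**Definition 1 (Fresh-batch scheme).** The unlabeled examples are split in advance into batches of sizes $m_1+\dots+m_T=m$. The scheme sees the labeled examples. In round $t$, using everything seen so far, it chooses a measurable map $h_t:\mathbb R^d\to\{1,\dots,J\}$. It receives the pseudo-label $h_t(x_i)$ of each example in batch $t$, and the $J$ sums $\sum_{i:h_t(x_i)=c}x_i$ over that batch. After round $T$ it outputs any classifier.

Gaussian UAT-FT has $T=1$ and $J=2$. Larger $J$ allows abstention, confidence bins and the votes of an ensemble. Some limit on the alphabet is needed, since a real-valued pseudo-label could encode the whole example.

**Definition 2 (Pool scheme).** The scheme sees the labeled examples and uses the same $m$ unlabeled examples in all $T$ rounds. In each round it first chooses $k$ directions $v\in\mathbb R^d$ and receives all the projections $\langle x_i,v\rangle$. It then chooses $k$ weight vectors $u\in\mathbb R^m$ and receives the sums $\sum_iu_ix_i$. Each choice may depend on everything seen earlier. After round $T$ it outputs any classifier.

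Pool schemes include linear base classifiers with real-valued soft labels. They also include rules that compare examples, such as the selection of the most confident images per class in [2].

**Definition 3 (Iterated UAT-FT).** Let $w_0=\sum_iy_ix_i$ over the labeled examples. For $t=1,\dots,T$, let $w_t$ be the component of $\sum_{i\in\text{batch }t}f_{w_{t-1}}(x_i)\,x_i$ orthogonal to $w_{t-1}$. The *plain* output is $f_{w_T}$. The *thresholded* output at level $\tau$ is $f_w$, where $V=\sqrt d\,w_T/|w_T|$ and $w_l=\operatorname{sign}(V_l)\mathbb 1[|V_l|\ge\tau]$.

This is both a fresh-batch scheme with $J=2$ and a pool scheme with $k=1$.

### 3.2 Theoretical results

Throughout, $d\to\infty$ while $\varepsilon\in(0,1/4]$, $\delta\in(0,1)$, $c_0>0$ and the integers $T,k\ge1$ and $J\ge2$ stay fixed. Put
$$N=\frac{\varepsilon^2\sigma^2}{2\log(d/\sigma^2)},\qquad\lambda=\Big(\frac Nn\Big)^{1/T},\qquad M=\frac{\lambda\sigma^4}d .$$
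We assume
$$d^{1/4}/32\le\sigma\le d^{1/2-c_0},\qquad1\le n=o(N).$$
Let $\kappa_2=2/\pi$, and let $\kappa_J=1$ for $J>2$. "Random $\theta$" means that $\theta$ is uniform on the sphere of radius $\sqrt d$. "With high probability" means with probability $1-o(1)$.

**Theorem 1.** *For random $\theta$, the output of any fresh-batch scheme has robust error at least $1/2-o(1)$ with high probability if*
$$m\le(1-\delta)\max\{N,\ TM/\kappa_J\}.$$

**Theorem 2.** *For random $\theta$, the output of any pool scheme has robust error at least $1/2-o(1)$ with high probability if*
$$m\le(1-\delta)\max\{N,\ M\}.$$

**Theorem 3.** *For random $\theta$ and suitable batch sizes and $\tau$, the thresholded output of iterated UAT-FT has robust error $o(1)$ with high probability if*
$$m\ge(1+\delta)(N+TM/\kappa_2).$$
*If $N$ is replaced by $\sigma^2$, here and in the definition of $M$, then the plain output has the same guarantee for every $\theta$ of norm $\sqrt d$.*

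By averaging, Theorems 1 and 2 are also worst-case lower bounds. The proofs show as well that $(1\pm\delta)N$ brackets the supervised sample complexity for random $\theta$. They are given in the appendices.

Counting information about $\theta$ would not prove Theorem 1. The signs of $O(\sigma^2)$ coordinates already give a robust classifier, whereas $N$ labels carry about $d/\log d$ nats. We therefore compare the learner's observations with Gaussian observations that are worth some number $\nu$ of labels. The Gaussian part is spread over all coordinates, so the attacker can cancel it when $\nu<N$. The nonlinearity of the base classifiers adds only $O(\nu)=o(\sigma^2)$ to the log-likelihood ratio, which is too little to affect a test example. Round $t$ multiplies $\nu$ by at most about $1+\kappa_Jm_td/\sigma^4$.

## 4 Consequences

In this section $\theta$ is random and $n=1$.

**One round.** Here $M=N\sigma^4/d$. One round therefore matches the supervised sample complexity up to a constant if and only if $\sigma=O(d^{1/4})$. The noise condition in [2] has the best possible order for all the schemes above. When $\sigma/d^{1/4}\to\infty$, the number of unlabeled examples needed with binary pseudo-labels is
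$$(1+o(1))\,\frac{\pi\varepsilon^2\sigma^6}{4d\log(d/\sigma^2)}.$$
A linear base classifier attains it. Any larger fixed alphabet saves at most a factor $\pi/2$.

**More rounds.** For $\sigma=d^a$ with $1/4\le a<1/2$, the number needed is
$$d^{\max\{2a,\ (4+2/T)a-1\}+o(1)}.$$
This has the supervised exponent $2a$ exactly when $a\le T/(2T+2)$.

| Rounds $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $a$ with the supervised exponent | $1/4$ | $1/3$ | $3/8$ | $2/5$ |
| Exponent of $m$ at $a=2/5$ | $7/5$ | $1$ | $13/15$ | $4/5$ |

**Comparison to standard generalization.** The failure is specific to robustness. Apply Lemma 4 below with $N'=\eta N$ for a small constant $\eta$. It uses fewer examples than the bound of Theorem 1, yet $\langle w_T,\theta\rangle/(\sigma|w_T|)\to\infty$ in probability. The output then has standard error $o(1)$ and robust error at least $1/2-o(1)$.

## 5 Conclusion

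For learners that work from pseudo-class sums in the Gaussian model, the number of rounds determines the noise exponent up to which unlabeled data can replace labels. Our bounds do not cover learners that keep higher-order statistics, or a number of rounds that grows with $d$. They also leave open the combination of arbitrary base classifiers with reused data when $T\ge2$.

## References

[1] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS, 2018.

[2] J. Uesato, J.-B. Alayrac, P.-S. Huang, R. Stanforth, A. Fawzi, P. Kohli. Are labels required for improving adversarial robustness? NeurIPS, 2019. arXiv:1905.13725.

[3] Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. arXiv:1905.13736.

[4] R. Zhai, T. Cai, D. He, C. Dan, K. He, J. Hopcroft, L. Wang. Adversarially robust generalization just requires more unlabeled data. arXiv:1906.00555.

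[5] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.

[6] Y. Xing, Q. Song, G. Cheng. Unlabeled data help: minimax analysis and adversarial robustness. arXiv:2202.06996.

[7] I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. arXiv:2202.05420.

[8] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[9] S. Oymak, T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

[10] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.

[11] T. Takahashi. The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.

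[12] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[13] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[14] P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. NeurIPS, 2023.

[15] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inform. Theory, 1991.

[19] J. Max. Quantizing for minimum distortion. IRE Trans. Inform. Theory, 1960.

## Overview of the Appendices

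Appendices A, B and C prove Theorems 1, 2 and 3. The letter $C$ denotes constants that depend only on the fixed parameters. We write $X\le O_P(a)$ if $X_+/a$ is bounded in probability, and $X\le o_P(a)$ if it tends to zero in probability. Both notations refer to the true law $P$.

Our assumptions imply $\lambda\to\infty$, $M\to\infty$ and $N=o(\sigma^2)$. They also imply that $N$ and $d/\sigma^2$ grow at least as fast as a positive power of $d$.

## A Proof of Theorem 1

### A.1 Preliminaries

We generate $\theta=\sqrt d\,g/|g|$ from $g\sim\gamma$, so that $|\theta-g|=O_P(1)$. We use four standard facts.

- **Concentration** [17]. If $F$ is $L$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+x)\le e^{-x^2/(2L^2)}$ for $x\ge0$.
- **Poincaré inequality** [17]. For locally Lipschitz vector-valued $F$, $\mathbb E|F(g)-\mathbb EF(g)|^2\le\mathbb E\|DF(g)\|_F^2$.
- **Shannon–Stam inequality** [18]. For independent random vectors with densities and finite second moments, differential entropy satisfies $h(\ell^{-1/2}\sum_{i\le\ell}X_i)\ge\ell^{-1}\sum_ih(X_i)$.
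- **One-bit quantization** [19]. If $Z\sim\mathcal N(0,1)$ and $W$ takes at most two values, then $\mathbb E(Z-W)^2\ge1-2/\pi$.

We also use two elementary facts about likelihood ratios. First, if $P\ll Q$, then for every event $E$ and number $B$,
$$P(E)\le P\big(\log\tfrac{dP}{dQ}>B\big)+e^BQ(E).\tag{2}$$
In particular, suppose $\log\frac{dP}{dQ}\le O_P(\nu)$ with $\nu\ge1$, and $Q(X>x)\le Ce^{-x/C}$ for $x\ge0$. Then $X\le O_P(\nu)$.

Second, suppose one step of a sequential experiment has conditional KL divergence $\mathcal K$ between $P$ and $Q$. Then
$$\text{that step adds at most }O_P(\mathcal K+1)\text{ to }\log\tfrac{dP}{dQ}.\tag{3}$$
Indeed, the increment has conditional mean $\mathcal K$ and its negative part has conditional mean at most 1, so Markov's inequality applies.

The first lemma controls how an arbitrary classifier responds to the mean of its input.

**Lemma 1.** *Partition $\mathbb R^d$, up to a null set, into at most $J$ sets $A_c$ of positive measure. For $v\in\mathbb R^d$ and $z\sim\gamma$, let*
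$$p_c(v)=\mathbb P(v+\sigma z\in A_c),\qquad b_c(v)=\mathbb E[z\mid v+\sigma z\in A_c].$$

*(a) The function $H(v)=\big(\sum_c(\sqrt{p_c(v)}-\sqrt{p_c(-v)})^2\big)^{1/2}$ is $(\sqrt{\kappa_J}/\sigma)$-Lipschitz, and $\mathbb EH(g)\le C/\sigma$.*

*(b) There are a positive probability vector $\bar p$, vectors $\bar b_c$, and a $(1/\sigma)$-Lipschitz function $\rho\ge0$ with $\mathbb E\rho(g)\le C/\sigma$, such that for all $v$,*
$$\mathrm{KL}(p(v)\|\bar p)+\sum_cp_c(v)|b_c(v)-\bar b_c|^2\le C\rho(v)^2.$$

*Proof.* With one set the claims are trivial, so assume $0<p_c<1$. Put $r_c=\sqrt{2\log(1/p_c)}$. Differentiating the Gaussian density gives
$$\nabla\log p_c=b_c/\sigma,\qquad\sigma Db_c=\mathbb E[zz^\top-I\mid v+\sigma z\in A_c]-b_cb_c^\top .$$
For any function $\psi$, Jensen's inequality gives
$$\mathbb E[\psi(z)\mid v+\sigma z\in A_c]\le r_c^2/2+\log\mathbb Ee^{\psi(z)}.$$
Taking $\psi(z)=\langle b_c,z\rangle$ shows that $|b_c|\le r_c$. Hence $r_c$ is $(1/\sigma)$-Lipschitz.

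Next take $\psi(z)=\langle S,zz^\top-I\rangle/4$, with $S$ symmetric and $\|S\|_F=1$. Since $\log\mathbb Ee^{t(Z^2-1)}\le2t^2$ for $|t|\le1/4$, diagonalizing $S$ gives $\log\mathbb Ee^\psi\le1/8$. Therefore
$$\|Db_c\|_F\le(3r_c^2+1/2)/\sigma.\tag{4}$$

(a) Let $F=(\sqrt{p_c})_c$. For a unit vector $e$,
$$|DF\,e|^2=\frac1{4\sigma^2}\sum_cp_c\langle b_c,e\rangle^2.$$
The sum is the variance of the conditional mean of $\langle z,e\rangle$ given the cell. It is at most 1, and at most $2/\pi$ for two cells by one-bit quantization. Thus $H(v)=|F(v)-F(-v)|$ has the stated Lipschitz constant. Also
$$\|DF\|_F^2\le\frac1{4\sigma^2}\sum_ce^{-r_c^2/2}r_c^2\le C/\sigma^2,$$
so the Poincaré inequality bounds $\mathbb EH(g)$.

(b) Let $\bar r_c=\mathbb Er_c(g)$ and $\bar b_c=\mathbb Eb_c(g)$. Define
$$\zeta(v)=\sum_c\Big(|r_c(v)-\bar r_c|+\frac{|b_c(v)-\bar b_c|}{(1+\bar r_c)^2}\Big),\qquad\rho(v)=\inf_{v'}\Big(\frac{|v-v'|}\sigma+\zeta(v')\Big).$$
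Since $\sigma\ge1$ for large $d$, concentration gives $\mathbb E(1+r_c(g))^4\le C(1+\bar r_c)^4$. The Poincaré inequality and (4) then give $\mathbb E\zeta(g)\le C/\sigma$. The function $\rho$ is $(1/\sigma)$-Lipschitz and at most $\zeta$.

Fix $v$ and $v'$, and put $\rho'=|v-v'|/\sigma+\zeta(v')$. We claim that
$$|r_c(v)-\bar r_c|\le\rho',\qquad|b_c(v)-\bar b_c|\le C\rho'(1+r_c(v))^2.\tag{5}$$
The first bound follows from the Lipschitz property of $r_c$. For the second there are two cases.

- If $\rho'\le1$, then $\bar r_c$ and all values of $r_c$ on the segment from $v$ to $v'$ are at most $r_c(v)+1$. Integrate (4) along the segment and use the definition of $\zeta(v')$.
- If $\rho'>1$, use $|b_c(v)-\bar b_c|\le r_c(v)+\bar r_c\le2r_c(v)+\rho'$.

Taking the infimum over $v'$ gives (5) with $\rho=\rho(v)$ in place of $\rho'$. As $e^{-r^2/2}(1+r)^4$ is bounded, the second term in (b) is at most $C\rho^2$.

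Finally let $Z_0=\sum_ce^{-\bar r_c^2/2}\le J$ and $\bar p_c=e^{-\bar r_c^2/2}/Z_0$. Evaluate all functions at $v$ and put $f_c=(r_c^2-\bar r_c^2)/2$. Then
$$|f_c|\le\rho(r_c+\rho),\qquad Z_0=\sum_cp_ce^{f_c},\qquad\mathrm{KL}(p\|\bar p)=\log Z_0-\sum_cp_cf_c.$$
If $\rho>1$, the divergence is at most $\log J+C\rho+\rho^2\le C\rho^2$. If $\rho\le1$, then $\log Z_0\le Z_0-1$ bounds it by
$$\sum_cp_c(e^{f_c}-1-f_c)\le\rho^2\sum_ce^{-r_c^2/2}(r_c+1)^2e^{r_c+1}\le C\rho^2.\qquad\square$$

The noise in a pseudo-class is not Gaussian. The next lemma compares its sum with a Gaussian at a cost that does not depend on the dimension.

**Lemma 2.** *Let $z_1,\dots,z_\ell$ be independent, where $z_i$ has law $\gamma$ conditioned on a set of measure $p_i$, and has mean $b_i$. For any $a,\bar b\in\mathbb R^d$, the law of $a+\ell^{-1/2}\sum_i(z_i-\bar b)$ has KL divergence from $\gamma$ at most*
$$|a|^2+\sum_i|b_i-\bar b|^2+\max_i\log(1/p_i).$$

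*Proof.* We have $\mathrm{KL}(X\|\gamma)=-h(X)+\frac d2\log2\pi+\frac12\mathbb E|X|^2$. Centering $X$ therefore lowers the divergence by exactly $|\mathbb EX|^2/2$. In particular, $\mathrm{KL}(z_i-b_i\|\gamma)\le\log(1/p_i)$.

By the Shannon–Stam inequality, the divergence of $\ell^{-1/2}\sum_i(z_i-b_i)$ is at most the average of these bounds. Restoring the mean adds
$$\tfrac12\Big|a+\ell^{-1/2}\sum_i(b_i-\bar b)\Big|^2\le|a|^2+\sum_i|b_i-\bar b|^2.\qquad\square$$

### A.2 Main Proof

A *record* is a sequence of random variables that determines everything the learner has seen. It may contain more.

**Definition 4.** Let $\nu\ge1$ be deterministic. A record $R$ is *$\nu$-limited* if there is a law $Q$ of $(g,R)$, with $P\ll Q$, that has the following properties.

1. Under $Q$, $g\sim\gamma$ and $R$ is generated in steps. A fixed number $K$ of the steps output $G_j=\alpha_jg+\omega_j$, where $\omega_j\sim\gamma$ is fresh and the scalar $\alpha_j$ is a function of the earlier outputs. The conditional law of every other step depends only on the earlier outputs.
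2. Under $P$, the sum $s=\sum_j\alpha_j^2$ satisfies $\sigma^2s\le(1+o_P(1))\nu$, and $\log\frac{dP}{dQ}\le O_P(\nu)$.

**Lemma 3.** *Let $R$ be $\nu$-limited.*

*(a) Every 1-Lipschitz function $F$ determined by $R$ satisfies*
$$F(\theta)\le\int F\,d\gamma+(1+o_P(1))\sqrt{\nu d}/\sigma.$$

*(b) If $\nu\le(1-\eta)N$ for a fixed $\eta\in(0,1)$, every classifier $f$ determined by $R$ has $\mathcal L_{adv}(f)\ge1/2-o_P(1)$.*

*Proof.* (a) Write $\omega_j=G_j-\alpha_jg$. Under $Q$, the variable $\sum_j\langle\omega_j,g\rangle^2/|g|^2$ is $\chi^2_K$. By (2) it is $O_P(\nu)$.

Obtain $Q_0$ from $Q$ by drawing each $G_j$ from $\gamma$. Under $Q_0$, $g$ is independent of $R$. By Cauchy–Schwarz,
$$\log\frac{dQ}{dQ_0}=\frac{s|g|^2}2+\sum_j\alpha_j\langle\omega_j,g\rangle\le(1+o_P(1))\frac{\nu d}{2\sigma^2}+O_P\Big(\frac{\nu\sqrt d}\sigma\Big).$$
Since $d/\sigma^2\to\infty$, it follows that $\log\frac{dP}{dQ_0}\le(1+o_P(1))\nu d/(2\sigma^2)$.

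Concentration gives $Q_0(F(g)>\int F\,d\gamma+x)\le e^{-x^2/2}$. Apply (2) with $x=(1+\eta')\sqrt{\nu d}/\sigma$, for any fixed $\eta'>0$. Replacing $g$ by $\theta$ changes $F$ by $O_P(1)$, which is negligible.

(b) Under $Q$, the law of $g$ given $R$ is $\mathcal N(\mu,I/(1+s))$, where $\mu=\sum_j\alpha_jG_j/(1+s)$. Let $\tilde\mu$ be $\mu$ with each coordinate clipped to $[-\varepsilon,\varepsilon]$. We first show that
$$|\mu-\tilde\mu|=o_P(\sigma).\tag{6}$$

Let $\mathcal N(\mu_j,v_jI)$ be the $Q$-posterior just before $G_j$ is drawn, so $v_j\le1$. Under $Q$, the innovations
$$\xi_j=(G_j-\alpha_j\mu_j)\big/\sqrt{1+\alpha_j^2v_j}$$
are independent with law $\gamma$. Observing $G_j$ moves the posterior mean by $\alpha_jv_j(1+\alpha_j^2v_j)^{-1/2}\xi_j$. Hence coordinate $l$ of $\mu$ has absolute value at most $\sqrt{sX_l}$, where $X_l=\sum_j\xi_{jl}^2$.

With high $P$-probability, $s\le\bar s:=(1-\eta/2)N/\sigma^2\le1$. On that event,
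$$|\mu-\tilde\mu|\le D:=\Big(\sum_l\big(\sqrt{\bar sX_l}-\varepsilon\big)_+^2\Big)^{1/2}.$$
Under $Q$ each $X_l$ is $\chi^2_K$, so $\mathbb E_Q[X_l\mathbb 1(X_l>x)]\le Ce^{-(1-\eta/4)x/2}$. Taking $x=\varepsilon^2/\bar s=2\log(d/\sigma^2)/(1-\eta/2)$ gives
$$\mathbb E_QD^2\le Cd\,(\sigma^2/d)^{(1-\eta/4)/(1-\eta/2)}=o(\sigma^2).$$
Also, $D$ is a 1-Lipschitz function of $(\xi_j)_j$. Concentration and (2) give $D\le o(\sigma)+O_P(\sqrt\nu)$. Since $\nu\le N=o(\sigma^2)$, this proves (6).

Now let $A(v)=\mathbb E_z[f(v+\sigma z)-f(-v+\sigma z)]$. This function is odd. It is $(2/\sigma)$-Lipschitz because $|\mathbb E_z[f(v+\sigma z)z]|\le1$. Under $Q$ and given $R$, the vector $g-\mu$ is a centered Gaussian with covariance at most $I$, so $A(g-\mu)$ has mean zero. Concentration and (2) give
$$|A(g-\mu)|=O_P(\sqrt\nu/\sigma)=o_P(1).$$
By (6) and $|\theta-g|=O_P(1)$, also $A(\theta-\tilde\mu)=o_P(1)$.

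The attack $x\mapsto x-y\tilde\mu$ is admissible, and the accuracy of $f$ against it is $\frac12+\frac14A(\theta-\tilde\mu)$. $\square$

**The labeled examples.** Put $\alpha_0=\sqrt n/\sigma$ and $G_0=\sum_iy_ix_i/(\sigma\sqrt n)$. Given $g$, the law of $G_0$ is $\mathcal N(\alpha_0\theta,I)$. The labels, the deviations of the $y_ix_i$ from their average, and the learner's random seed are independent of $(g,G_0)$. Let $R_0$ consist of these variables and $G_0$.

Under $Q$, change only the mean of $G_0$, to $\alpha_0g$. The conditional divergence is $\alpha_0^2|\theta-g|^2/2=O_P(1)$. By (3), $R_0$ is $n$-limited. This argument needs only $1\le n\le\sigma^2$.

If $m\le(1-\delta)N$, give the learner all $n+m$ examples with their labels. The resulting record is $(n+m)$-limited, and Lemma 3(b) proves the theorem in this case. We may therefore assume $m\le(1-\delta)TM/\kappa_J$. In particular, $m$ is polynomial in $d$.

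**The recursion.** Put $\lambda_t=\kappa_Jm_td/\sigma^4$, so that $\sum_t\lambda_t\le(1-\delta)T\lambda$. Define
$$\nu_0=n,\qquad\nu_t=(1+\lambda_t)\nu_{t-1}+\log^2d.\tag{7}$$
By the inequality of arithmetic and geometric means,
$$\nu_T\le n\big(1+(1-\delta)\lambda\big)^T+C\lambda^{T-1}\log^2d\le(1-\delta+o(1))N.\tag{8}$$
The last step uses $\lambda^{T-1}=N/(n\lambda)$ and $n\lambda\ge N^{1/T}$. By Lemma 3(b), it suffices to construct a $\nu_t$-limited record $R_t$ after each round $t$. Suppose that $R_{t-1}$ has been constructed.

**Extending the record.** The record $R_{t-1}$ determines $h_t$. Apply Lemma 1 to the level sets of $h_t$ that have positive measure. The others are almost surely unused.

For batch $t$, let $c_i=h_t(x_i)$, and let $\ell_c$ count the examples with $c_i=c$. For $\ell_c>0$ put
$$\alpha_c=\frac{\sum_{i:c_i=c}y_i}{\sigma\sqrt{\ell_c}},\qquad G_c=\frac{\sum_{i:c_i=c}x_i}{\sigma\sqrt{\ell_c}}-\sqrt{\ell_c}\,\bar b_c=\alpha_c\theta+\frac1{\sqrt{\ell_c}}\sum_{i:c_i=c}(z_i-\bar b_c).$$
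For $\ell_c=0$, put $\alpha_c=0$ and draw $G_c\sim\gamma$ independently.

Form $R_t$ by appending all the pairs $(y_i,c_i)$, and then all the $G_c$. This determines the learner's new observations. Extend $Q$ by drawing $y_i$ uniformly and $c_i\sim\bar p$, all independently, and then drawing independent $G_c\sim\mathcal N(\alpha_cg,I)$. Property 1 of Definition 4 holds by construction.

Apply Lemma 3(a), with the record $R_{t-1}$, to the 1-Lipschitz functions $\sigma H/\sqrt{\kappa_J}$ and $v\mapsto\sigma\rho(\pm v)$. Their Gaussian means are at most $C$, so
$$m_tH(\theta)^2\le(1+o_P(1))\lambda_t\nu_{t-1},\qquad m_t\rho(\pm\theta)^2\le O_P(\nu_t).\tag{9}$$

**Bounding $s$.** Condition on $(g,R_{t-1})$. Write $p_c^\pm=p_c(\pm\theta)$ and $\eta_c=\mathbb E[y_i\mid c_i=c]$. Then
$$\chi:=\mathbb E\,\eta_{c_i}^2=\sum_c\frac{(p_c^+-p_c^-)^2}{2(p_c^++p_c^-)}\le H(\theta)^2,$$
because $(\sqrt a+\sqrt b)^2\le2(a+b)$.

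Given the pseudo-labels, $\sigma\alpha_c$ has mean $\sqrt{\ell_c}\,\eta_c$ and variance at most 1. Moreover, $S=\sum_c\ell_c\eta_c^2$ is a sum of $m_t$ independent variables in $[0,1]$. It has mean $m_t\chi$ and variance at most $m_t\chi$, so $\mathbb E(\sqrt S-\sqrt{m_t\chi})^2\le1$. It follows that
$$\sigma^2\,\mathbb E\sum_c\alpha_c^2\le m_t\chi+J,\qquad\sigma\Big(\sum_c\alpha_c^2\Big)^{1/2}\le\sqrt{m_t\chi}+O_P(1).\tag{10}$$
By (9) and $\nu_t\to\infty$, round $t$ adds at most $\lambda_t\nu_{t-1}+o_P(\nu_t)$ to $\sigma^2s$. Hence $\sigma^2s\le(1+o_P(1))\nu_t$.

**Bounding the likelihood ratio.** Keep the same conditioning. Each pair $(y_i,c_i)$ contributes divergence $\frac12\sum_\pm\mathrm{KL}(p^\pm\|\bar p)$.

Given these pairs, the $z_i$ are independent. Each has law $\gamma$ conditioned on a set of measure $p_i=p_{c_i}(y_i\theta)$, and has mean $b_{c_i}(y_i\theta)$. Apply Lemma 2 to $G_c-\alpha_cg$ for every nonempty cell, with $a=\alpha_c(\theta-g)$. Since $\mathbb E(1/p_i)\le J$, Jensen's inequality gives $\mathbb E\max_i\log(1/p_i)\le\log(Jm_t)$ for a nonempty batch.

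By the chain rule, Lemma 1(b) and (10), the conditional divergence of round $t$ is at most
$$Cm_t\big(\rho(\theta)^2+\rho(-\theta)^2\big)+|\theta-g|^2\,\frac{m_t\chi+J}{\sigma^2}+C\log d.$$
This is $O_P(\nu_t)$ by (9). By (3) and the induction hypothesis, $\log\frac{dP}{dQ}\le O_P(\nu_t)$.

Thus $R_t$ is $\nu_t$-limited. Together with (8) and Lemma 3(b), this proves Theorem 1. $\square$

## B Proof of Theorem 2

The case $m\le(1-\delta)N$ was proved for all learners in Appendix A. In the remaining case we may assume $m=\lfloor(1-\delta)M\rfloor\ge kT$, since a scheme can ignore extra examples. Put $\lambda_t=md/\sigma^4$ for every $t$ and define $\nu_t$ by (7). Then (8) holds, so it again suffices to construct $\nu_t$-limited records.

**Reduction to fresh noise.** Write the pool as a matrix $X=y\theta^\top+\sigma Z$, where now $y\in\{\pm1\}^m$. By Gram–Schmidt, we may assume that all the directions $v$ are orthonormal, and likewise all the weight vectors $u$.

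Let $V$ and $U$ be the spans of the directions and weight vectors used so far, and let $\Pi$ denote orthogonal projection. Given $\theta$, $y$ and all earlier answers, $\Pi_{U^\perp}Z\,\Pi_{V^\perp}$ is a standard Gaussian on $U^\perp\otimes V^\perp$. This follows by induction, because each query reveals one row or column of this block in a basis fixed by the earlier answers.

The only new part of $Xv$ is $\Pi_{U^\perp}Xv$, and the only new part of $X^\top u$ is $\Pi_{V^\perp}X^\top u$. The scheme can therefore be simulated exactly by projecting the answers
$$B_v=\beta_vy+\mathcal N(0,I_m),\qquad G_u=\alpha_u\theta+\mathcal N(0,I_d),$$
where $\beta_v=\langle\theta,v\rangle/\sigma$, $\alpha_u=\langle y,u\rangle/\sigma$, and the noises are independent. We work in this experiment.

Let $R_t$ consist of $R_0$, the vector $y$, and the answers through round $t$. The scheme itself does not see $y$. Under $Q$, draw $y$ uniformly, $B_v\sim\mathcal N(0,I_m)$ and $G_u\sim\mathcal N(\alpha_ug,I_d)$. Property 1 of Definition 4 holds. Assume that $R_{t-1}$ is $\nu_{t-1}$-limited, and let $V_t$ and $U_t$ be the spans through round $t$.

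**The directions.** The space $V_t$ is determined by $R_{t-1}$. Lemma 3(a) with $F(v)=|\Pi_{V_t}v|$ gives
$$m\sum_v\beta_v^2=\frac{m|\Pi_{V_t}\theta|^2}{\sigma^2}\le(1+o_P(1))\lambda_t\nu_{t-1}.\tag{11}$$

**The weights.** Consider the experiment up to the moment when $U_t$ is chosen. Define a law $Q'$ by changing each $B_v$ to $\mathcal N(0,I_m)$ and each $G_u$ to $\mathcal N(0,I_d+m\theta\theta^\top/\sigma^2)$. Under $Q'$, $y$ is independent of $U_t$.

Each $B_v$ adds $m\beta_v^2/2+\sqrt m\,|\beta_v|\,O_P(1)$ to $\log\frac{dP}{dQ'}$. For $G_u$, the two laws differ only along $\theta$, where they are $\mathcal N(\alpha_u\sqrt d,1)$ and $\mathcal N(0,1+md/\sigma^2)$. Since $\alpha_u^2\le m/\sigma^2$, each $G_u$ adds at most $O_P(\log d)$. By (11) and $\nu_t\ge\log^2d$,
$$\log\frac{dP}{dQ'}\le\frac{\lambda_t\nu_{t-1}}2+o_P(\nu_t).$$

Let $\xi\sim\mathcal N(0,I_m)$ be independent of everything else, and fix $r\in(0,1)$. Using $\cosh x\le e^{x^2/2}$,
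$$\mathbb E_{Q'}e^{r|\Pi_{U_t}y|^2/2}=\mathbb E_{Q'}\mathbb E_\xi\,e^{\sqrt r\langle\Pi_{U_t}\xi,y\rangle}\le\mathbb E_{Q'}\mathbb E_\xi\,e^{r|\Pi_{U_t}\xi|^2/2}\le(1-r)^{-kT/2}.$$
Markov's inequality and (2), with $r$ arbitrarily close to 1, give $|\Pi_{U_t}y|^2\le\lambda_t\nu_{t-1}+o_P(\nu_t)$. Therefore
$$\sigma^2s=n+|\Pi_{U_t}y|^2\le(1+o_P(1))\nu_t.$$

**The likelihood ratio.** Between $P$ and $Q$, the conditional divergence is $m\beta_v^2/2$ for $B_v$ and $\alpha_u^2|\theta-g|^2/2$ for $G_u$. Both are $O_P(\nu_t)$ by the bounds above. By (3), $R_t$ is $\nu_t$-limited. Lemma 3(b) and (8) complete the proof. $\square$

## C Proof of Theorem 3

### C.1 Preliminaries

Write $\kappa=2/\pi$. For $\beta\ge0$,
$$\frac{\kappa\beta^2}{1+\kappa\beta^2}\le(2\Phi(\beta)-1)^2\le\kappa\beta^2.\tag{12}$$
The upper bound follows from $2\Phi'\le\sqrt\kappa$. For the lower bound, consider $2\Phi(\beta)-1-\sqrt\kappa\,\beta/\sqrt{1+\kappa\beta^2}$, which vanishes at $0$ and at $\infty$. Its derivative has the sign of $3\log(1+\kappa\beta^2)-\beta^2$, which is first positive and then negative.

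Let $q_t=\langle w_t,\theta\rangle/(\sqrt d\,|w_t|)$ be the overlap after round $t$.

**Lemma 4.** *Let $N'\le\sigma^2$ and $n=o(N')$. Put $\lambda'=(N'/n)^{1/T}$ and $M_0=\sigma^4/(\kappa d)$. Run iterated UAT-FT with*
$$m_t=\lceil\lambda'M_0\rceil\ \ (t<T),\qquad m_T=\lceil(1+\delta/2)(N'+\lambda'M_0)\rceil.$$
*For every $\theta$ of norm $\sqrt d$, we have $q_T>0$ with high probability, and*
$$q_T^2\ge(1-o_P(1))\,\frac{(1+\delta/2)N'}{\sigma^2+(1+\delta/2)N'}.$$

*Proof.* Put $n_t=\sigma^2q_t^2$. Since $w_0/(\sigma\sqrt n)\sim\mathcal N(\sqrt n\,\theta/\sigma,I)$ and $\sqrt d/\sigma\to\infty$,
$$q_0=(1+o_P(1))\sqrt{n/(\sigma^2+n)}.\tag{13}$$
We show by induction that for $t<T$, with high probability, $q_t>0$ and
$$1/2\le n_t\le(1+o_P(1))\,n\lambda'^{\,t}.$$
The upper bound is $o_P(\sigma^2)$, so it implies $q_t=o_P(1)$. The case $t=0$ follows from (13).

Consider a round $t\le T$ and condition on $w_{t-1}$. Let $\Pi$ project onto its orthogonal complement, and let $\hat y_i=f_{w_{t-1}}(x_i)$. The vectors $\Pi z_i$ are independent of the pairs $(y_i,\hat y_i)$. Hence
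$$\frac{w_t}{\sigma\sqrt{m_t}}=\Pi(\alpha\theta+\omega),\qquad\alpha=\frac{\sum_i\hat y_iy_i}{\sigma\sqrt{m_t}},$$
with $\omega\sim\gamma$ independent of $\alpha$.

Each $\hat y_iy_i$ has mean $a=2\Phi(\beta)-1$, where $\beta=q_{t-1}\sqrt d/\sigma$. Since $\kappa\beta^2=n_{t-1}/M_0$, (12) gives
$$\frac{m_t}{1+M_0/n_{t-1}}\le m_ta^2\le\frac{m_tn_{t-1}}{M_0}.\tag{14}$$
The left side tends to infinity in probability, because $m_t\to\infty$ and $m_t/M_0\to\infty$. Thus
$$\sigma\alpha=\sqrt{m_t}\,a+O_P(1)=(1+o_P(1))\sqrt{m_t}\,a.$$

Also $|\Pi\theta|^2=(1-o_P(1))d$, $|\Pi\omega|^2=(1+o_P(1))d$ and $\langle\Pi\omega,\theta\rangle=O_P(\sqrt d)$. Therefore
$$q_t=(1+o_P(1))\frac\alpha{\sqrt{1+\alpha^2}}.\tag{15}$$

For $t<T$, the upper bound in (14) gives $\alpha=o_P(1)$, and so $n_t=(1+o_P(1))m_ta^2$. This completes the induction. It also gives
$$\frac{M_0}{n_t}\le\frac{1+o_P(1)}{\lambda'}\Big(1+\frac{M_0}{n_{t-1}}\Big).$$
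Iterating, and using $n\lambda'^{\,T-1}=N'/\lambda'$, we obtain
$$1+M_0/n_{T-1}\le(1+o_P(1))(1+\lambda'M_0/N').$$
In the last round, (14) now gives $\sigma^2\alpha^2\ge(1+\delta/2-o_P(1))N'$. The claim follows from (15). $\square$

### C.2 Main Proof

For large $d$, the batches in Lemma 4 contain at most $(1+\delta)(N'+T\lambda'M_0)$ examples in total. This is the budget in Theorem 3.

**Plain output.** Take $N'=\sigma^2$. Then $q_T\ge1/2$ with high probability. Since $\|w_T\|_1\le\sqrt d\,|w_T|$ and $\varepsilon\le1/4$, (1) bounds the robust error by $\Phi(-\sqrt d/(4\sigma))=o(1)$.

**Thresholded output.** Take $N'=N$ and random $\theta$. With high probability,
$$q_T>0,\qquad q_T^2\ge(1+\delta/3)N/\sigma^2.\tag{16}$$
Set $\tau^2=2\log(d/\sigma^2)/(1+\delta/6)$. Then (16) gives $q_T\tau\ge(1+c)\varepsilon$ for a constant $c>0$.

The joint law of $(\theta,w_T)$ is invariant under orthogonal maps. Hence $V=\sqrt d\,w_T/|w_T|$ is distributed as $\sqrt d\,\xi/|\xi|$ with $\xi\sim\gamma$. With high probability $|\xi|\le(1+d^{-1/3})\sqrt d$. On that event, the support size $\ell$ of the thresholded vector $w$ is at least the number of coordinates with $|\xi_l|\ge(1+d^{-1/3})\tau$. This number is binomial with mean
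$$d\,e^{-(1+o(1))\tau^2/2}=d\,(\sigma^2/d)^{(1+o(1))/(1+\delta/6)}.$$
Thus $\ell/\sigma^2\to\infty$ in probability.

Given $V$ and $q_T$, the vector $\theta-q_TV$ has norm at most $\sqrt d$ and a uniformly random direction in $V^\perp$. Therefore $\langle w,\theta-q_TV\rangle=O_P(\sqrt\ell)$. Since $\langle w,V\rangle\ge\tau\ell$ and $\|w\|_1=|w|^2=\ell$,
$$\frac{\langle w,\theta\rangle-\varepsilon\|w\|_1}{\sigma|w|}\ge\frac{c\,\varepsilon\sqrt\ell-O_P(1)}\sigma\to\infty$$
in probability. By (1), the robust error is $o(1)$ with high probability. $\square$

Finally, suppose the learner has $\lceil(1+\delta)N\rceil$ labeled examples. Then (13) gives (16) for $q_0$, so thresholding $w_0$ succeeds by the same argument. Appendix A shows that every learner fails with $(1-\delta)N$ labeled examples. This identifies $N$ as the supervised sample complexity for random $\theta$.
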